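# How Far a Local Similarity-based Classifier Must Look

Claude

*Autonomous unpublished manuscript*

## Abstract

Local similarity discriminant analysis, like other local classifiers, discards every training sample outside the $k$ nearest neighbors of the test sample. We determine how much must be kept to achieve consistency for all distributions, when the neighborhood sizes are fixed in advance with $k\to\infty$ and $k/n\to0$. Link two samples if they are at least as similar as the test sample and its $k$th neighbor. In every infinite-dimensional separable Banach space, no classifier that sees only the samples within two links of the test sample is universally consistent. Three links suffice for every Borel similarity, symmetric or not, that nears its maximum exactly when some separable metric nears zero.

In terms of distance, three times the k-NN radius suffices in every separable metric space, and no smaller factor suffices in $C[0,1]$. In $\ell_1$ the critical factor depends on the growth of $k$: it is 3 for $k=n^{o(1)}$ and 2 for $k=n^{1-o(1)}$. In Hilbert space it lies between $\sqrt3$ and $\sqrt{2+\sqrt2}$ in the first regime and equals $\sqrt2$ in the second.

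## 1. Local Similarity-based Classification

A local classifier retrieves the training samples most similar to a test sample and fits a model to them alone. The model may use the similarities among the neighbors as well as their labels. Local similarity discriminant analysis (local SDA) uses them to select class centroids and fit class-conditional distributions [Cazzanti & Gupta, 2007]. SVM-KNN uses them to train a support vector machine [Zhang et al., 2006].

The first modeling assumption of local SDA is that the $k$ nearest neighbors carry all the relevant information. Cazzanti and Gupta prove consistency, without any metric assumption, when only identical samples attain the maximal similarity and the test sample is an atom of the distribution. In that setting the neighborhood eventually consists of copies of the test sample. One might hope that a sufficiently good local model would extend their theorem to all distributions.

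In this paper we show that no local model can do so, and we find the enlargement of the neighborhood that is needed. A *hop* is a step between two samples that are at least as similar as the test sample and its $k$th neighbor. Local SDA sees one hop. In every infinite-dimensional separable Banach space, each classifier that sees two hops is asymptotically no better than chance, along a sequence of sample sizes, on some noiseless problem. This holds even if it is given the feature vectors of the samples it sees. Three hops suffice under a mild regularity condition on the similarity.

A neighborhood can also be enlarged by multiplying its radius. Table 1 gives the *critical factor*, the infimum of the multipliers that permit universal consistency.

*Table 1.* Critical factors, from Theorems 1–4. Every row assumes $k\to\infty$ and $k/n\to0$.

| Sample space | Neighborhood size | Critical factor |
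|---|---|---|
| Any separable metric space | any | at most $3$ |
| $C[0,1]$ | any | $3$ |
| $\ell_1$ | $n^{o(1)}$ | $3$ |
| $\ell_1$ | $n^{1-o(1)}$ | $2$ |
| $\ell_2$ | $n^{o(1)}$ | between $\sqrt3\approx1.73$ and $\sqrt{2+\sqrt2}\approx1.85$ |
| $\ell_2$ | $n^{1-o(1)}$ | $\sqrt2$ |

Section 2 describes earlier results. Section 3 defines the two kinds of neighborhood and a three-hop classifier. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Section 6 states what remains open.

## 2. Prior Research in Local Classification

The k-NN classifier is universally consistent in finite-dimensional normed spaces [Stone, 1977, Collins et al., 2020]. Localized kernel methods such as SVM-KNN can be made universally consistent in Euclidean space [Hable, 2013]. Zakai and Ritov show that a consistent method changes its answer little when shown only nearby samples [Zakai & Ritov, 2009]. Their neighborhoods are not tied to a prescribed number of neighbors.

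In infinite dimensions k-NN can fail [Preiss, 1979, Cérou & Guyader, 2006]. The closest earlier lower bound is Pestov's: k-NN fails in every complete separable metric space that is not sigma-finite dimensional in the sense of Nagata [Pestov, 2025]. These examples fill the neighborhood with misleading samples at a sequence of scales, and we borrow that multiscale design. They defeat the majority vote. Our examples must also defeat a classifier that looks past the misleading samples, sees many useful ones, and examines how they are all related. For this we make two different problems look identical locally, a strategy familiar from distributed computing [Linial, 1992].

Some global classifiers are universally consistent in every separable metric space, including OptiNet [Hanneke et al., 2021] and Proto-NN [Györfi & Weiss, 2021]. Proto-NN votes within the Voronoi cells of random prototypes, and is the starting point for our upper bounds. Its voters can lie arbitrarily many k-NN radii from the test sample, so we vote with only part of a cell.

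## 3. Hops, Balls and Prototypes

Let the test pair $(X,Y)$ and the training pairs $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed in $\mathcal B\times\{1,\dots,G\}$. Write $L_n$ for a classifier's error probability given the training data, and $L^*$ for the Bayes error. The classifier is *universally consistent* if $E[L_n]\to L^*$ for every Borel distribution. A sequence $k=k_n\in\{1,\dots,n\}$ is fixed throughout.

A Borel similarity $s\le s_{max}$ on a separable metric space $(\mathcal B,\rho)$ is *regular* if, for all sequences $u_j,v_j$,

$$s(u_j,v_j)\to s_{max}\iff\rho(u_j,v_j)\to0 .$$

No symmetry or triangle inequality is asked of $s$, and the classifier need not know $\rho$. A finite-valued similarity on a countable set that is maximal exactly on the diagonal is regular, which covers the setting of Cazzanti and Gupta. When we speak of a metric or normed space, we take $s=-\rho$.

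Let $t$ be the $k$th largest of the values $s(X,X_i)$. Link two of the $n+1$ samples $u,v$ if $\max\{s(u,v),s(v,u)\}\ge t$. An **$H$-hop classifier** is a measurable function of $n$, $X$, independent randomness, and the triples $(i,X_i,Y_i)$ with $X_i$ at most $H$ links from $X$. A strictly increasing transformation of $s$ does not change this notion, so results on hops in $\ell_2$ also apply to the Gaussian kernel.

In a metric space, let $R$ be the distance from $X$ to its $k$th neighbor. For $c\ge1$, a **$c$-ball classifier** is defined in the same way from the triples with $\rho(X,X_i)\le cR$. Every $H$-hop classifier is an $H$-ball classifier.

We now construct a three-hop classifier. Call $X_1,\dots,X_b$ *prototypes*. Put $X_0=X$ and $J=\{0,b+1,\dots,n\}$. Each $i\in J$ ranks the prototypes $h$ by decreasing $s(X_i,X_h)$, preferring the smaller index in a tie. Its first choice is $\mu(i)$, and the *cell* of $h$ is $\{i\in J:\mu(i)=h\}$.

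For $i,j\in J$, say that $j$ *precedes $i$ at $h$* if $s(X_j,X_h)>s(X_i,X_h)$. Ties are broken by independent uniform variables attached to the indices. Let $V_i$ consist of the last $m$ members of $i$'s cell that precede $i$ at $\mu(i)$, with $V_i=\emptyset$ if there are fewer than $m$. Take

$$b=\lceil n/\sqrt k\,\rceil,\qquad m=\lceil k^{1/4}\rceil. \tag{1}$$

The **predecessor classifier** returns the most frequent label in $V_0$. It returns a default label if $V_0=\emptyset$ or $s(X,X_{\mu(0)})<t$.

This is a three-hop classifier:

1. The first hop reveals $t$ and whether $s(X,X_{\mu(0)})\ge t$. If so, it reveals $h=\mu(0)$.
2. Every $j$ that precedes $0$ at $h$ has $s(X_j,X_h)\ge t$, so it is within two hops.
3. Every prototype $w$ that such a $j$ prefers to $h$ has $s(X_j,X_w)\ge t$. It is therefore within three hops, and the classifier can decide whether $\mu(j)=h$.

With random tie-breaking, the indices of the $k$ nearest neighbors form a uniformly random $k$-subset of $\{1,\dots,n\}$. Hence, for any $b$,

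$$P\big(s(X,X_{\mu(0)})<t\big)\le(1-b/n)^k\le e^{-bk/n}. \tag{2}$$

## 4. Counterexamples

The predecessor classifier uses its third hop only to check whether a possible voter is closer to some other prototype. We now construct problems on which this check cannot be avoided.

### 4.1. Perturbed Centroids with Decoys

A typical sample will be a perturbation of one centroid. Each centroid will also be surrounded by about as many *decoys*, which have the opposite label. Decoys are rare overall because each is shared by many centroids, but this sharing is invisible from a typical sample.

Formally, a *gadget* with parameters $(N,M,q)$ is a finite metric space $(K,d)$ with disjoint subsets $Z$ (centroids), $A$ (perturbations) and $D$ (decoys), where $|Z|=N$. Points at distance 1 are *adjacent*. For $z\in Z$, let $A_z$ and $D_z$ be the points of $A$ and $D$ adjacent to $z$. Put $S_z=\{z\}\cup A_z\cup D_z$ and $T=Z\cup A\cup D$. We require:

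- **(G1)** $|A_z|=M+1$ and $|D_z|=M$. The sets $A_z$ partition $A$, and each decoy lies in exactly $q$ of the sets $D_z$.
- **(G2)** $d(a,v)\ge3$ whenever $a\in A_z$ and $v\in T\setminus S_z$.
- **(G3)** Every permutation of $S_z$ that fixes $z$ extends to an isometry of $K$.

**Lemma 1:** For all $M\ge1$ and $q\ge2$ there is a gadget with $N=q$. There is also one with $N=\binom{M+q-1}{q-1}$ in which $K$ is a binary cube with the Hamming distance.

**Proof:** For the first, join each of $q$ centroids to the same $M$ decoys and to $M+1$ leaves of its own. Give this graph $T$ the path metric. Then (G1) and (G2) hold. The points of $A_z\cup D_z$ are at distance 1 from $z$ and 2 from each other, so each permutation in (G3) is an isometry of $S_z$. Solecki's theorem states that every finite metric space $T$ lies in a finite metric space $K$ such that every isometry between subsets of $T$ extends to an isometry of $K$ [Solecki, 2005]. This gives (G3).

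For the second, regard binary vectors as sets of features. Take a set $F$ of $M+q-1$ features. Let $Z$ and $D$ be its subsets of sizes $q-1$ and $q$. Give each $z$ a separate block $F_z$ of $M+1$ further features, and let $A_z=\{z\cup\{e\}:e\in F_z\}$. Then (G1) holds, and permuting features gives (G3). If $v\in T\setminus S_z$, then $v\cap F$ has at least $q-1$ elements and does not contain $z$, so it differs from $z$ in at least two features. Also $v$ has no feature in $F_z$. This gives (G2). ∎

### 4.2. The Lower Bound

**Theorem 1:** Let $k_n/n\to0$ and $0<\epsilon<1$. Consider any classifier of one of the following kinds:

- **(a)** a two-hop classifier on an infinite-dimensional separable Banach space;
- **(b)** a $c$-ball classifier on $C[0,1]$, with $c<3$;
- **(c)** a $c$-ball classifier on $\ell_p$, with $1\le p\le2$, $c<3^{1/p}$ and $k_n=n^{o(1)}$;
- **(d)** a $c$-ball classifier on $\ell_p$, with $1\le p\le2$ and $c<2^{1/p}$.

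There is a compactly supported two-class distribution with $L^*=0$, in which one class has probability at least $1-\epsilon$, such that
$$\limsup_{n\to\infty}E[L_n]\ge1/2 .$$

Part (d) needs no decoys and is essentially Preiss's construction. We include it to complete Table 1.

**Proof:** We treat (a)–(c) together, setting $c=1$ in (a). Use the first gadget of Lemma 1 for (a) and (b), and the cube for (c). Name the classes 0 and 1.

*Embedding a gadget.* There is an injective map $f:K\to\mathcal B$ such that

$$\|f(u)-f(v)\|<1\ \text{ for adjacent pairs},\qquad \|f(u)-f(v)\|>c\ \text{ for far pairs}. \tag{3}$$

Here *far* means distinct and non-adjacent in (a), and $d(u,v)\ge3$ in (b) and (c).

For (b), the map $u\mapsto d(u,\cdot)$ embeds $K$ isometrically in $\ell_\infty^{|K|}$, and hence in $C[0,1]$. Shrink it slightly. For (c), shrink the natural embedding of the cube slightly.

For (a), add $1/|K|$ times the adjacency matrix to the identity matrix. The result is positive definite. It is therefore the Gram matrix of Euclidean vectors whose squared distances are $2-2/|K|$ for adjacent pairs and $2$ for far pairs (compare [Maehara, 1984]). Every infinite-dimensional Banach space contains every finite-dimensional Euclidean space with distortion arbitrarily close to 1 [Dvoretzky, 1961]. Rescaling gives (3).

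*Choosing the levels.* Put $\epsilon_j=\epsilon2^{-j-1}$. At each level $j\ge1$ we choose a gadget $K_j$ with $q=\lceil1/\epsilon_j\rceil$. Let $\nu_j$ put mass $\epsilon_j$ uniformly on its centroids and the remaining mass uniformly on $A\cup D$. By (G1), $|D|\le|A|/q$, so $\nu_j(A)\ge1-2\epsilon_j$.

Given the earlier levels, let $\pi_j$ be the smallest positive mass of a point under $\nu_1\times\dots\times\nu_{j-1}$, with $\pi_1=1$. Choose $M$ and a sample size $n=n_j>n_{j-1}$ such that

$$\frac{n\pi_j\epsilon_j}{N}\ge\frac{4k_n}{\epsilon_j},\qquad \frac{n}{NM}\le\epsilon_j . \tag{4}$$

For the first gadget $N=q$ is fixed, so we take $n$ large and then $M$ large. For the cube, let $M$ be the least integer satisfying the second inequality. Then $M=\Theta(n^{1/q})$ and $n/N=\Theta(n^{1/q})$. Since $k_n=n^{o(1)}$, the first inequality holds for large $n$.

Let $f_j$ satisfy (3) for $K_j$. Choose $\delta_j\in(0,1)$ so that distinct points have images at least $2\delta_j$ apart, and so that (3) survives a change of $\delta_j$ in any distance. Choose scales $r_j>0$ decreasing fast enough that

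$$2\sum_{l>j}r_l\max_u\|f_l(u)\|\le\delta_jr_j,\qquad cr_{j+1}<\delta_jr_j . \tag{5}$$

*A random problem.* Independently draw fair bits $\theta,\beta_1,\beta_2,\dots$ and a uniformly random isometry $\phi_j$ of each $K_j$. Call this collection $\omega$. Let $\xi_j$ equal $0$ on the perturbations, $1$ on the decoys and $\beta_j$ on the centroids of level $j$. Given $\omega$, generate a sample from independent *digits* $W_j\sim\nu_j$ by

$$X=\sum_jr_jf_j(\phi_jW_j),\qquad Y=\theta+\sum_j\xi_j(W_j)\pmod2 .$$

By the Borel–Cantelli lemma, the second sum almost surely has finitely many nonzero terms. Also $P(Y=\theta\mid\omega)\ge1-\epsilon$.

Suppose two samples agree in all digits before $j$, and have $j$th digits $u,v$. By (5), their distance is within $\delta_jr_j$ of $r_j\|f_j(\phi_ju)-f_j(\phi_jv)\|$. If $u\ne v$, it is therefore at least $\delta_jr_j>cr_{j+1}$. Thus $X$ determines its digits and $L^*=0$. The support is a continuous image of a product of finite sets, so it is compact.

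*What the classifier sees.* Fix $j$ and $n=n_j$. Write $W$ for the test digits and $W^i$ for the digits of $X_i$. When $W_j=a\in A_z$, put

$$I=\{i:\ W^i_l=W_l\text{ for all }l<j,\ \text{ and }W_j^i\in S_z\}.$$

Let $\mathcal E$ be the event that $W_j\in A$, that at least $k$ indices in $I$ have $W_j^i=z$, and that none has $W_j^i=a$.

Given $W$ with $W_j\in A$, the number of indices in $I$ at $z$ is binomial with mean at least $4k/\epsilon_j$, by (4). By Chebyshev's inequality it is less than $k$ with probability at most $\epsilon_j$. The expected number at $a$ is at most $n/(NM)\le\epsilon_j$. Hence $P(\mathcal E)\ge1-4\epsilon_j$.

On $\mathcal E$, the samples at $z$ give $R<r_j$. Samples that differ in a digit before $j$ are more than $cr_j$ apart.

- In (b) and (c), conditions (G2) and (3) now show that the $c$-ball contains only indices in $I$.
- In (a), a link can only join samples whose earlier digits agree and whose $j$th digits are equal or adjacent. By (G2), two hops reach only indices in $I$.

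So on $\mathcal E$, both $R$ and the classifier's input are determined by $X$ and $(i,X_i,Y_i)_{i\in I}$.

*A symmetry.* Condition on $W$, with $W_j=a\in A_z$. Let $\tau$ be an involution of $T$ that exchanges $A_z\setminus\{a\}$ with $D_z$ and fixes everything else. It preserves $\nu_j$. By (G3), some isometry $\psi$ of $K_j$ agrees with $\tau$ on $S_z$. Make the replacements

$$W_j^i\mapsto\tau W_j^i\ \ (1\le i\le n),\qquad\phi_j\mapsto\phi_j\psi,\qquad\theta\mapsto1-\theta,\qquad\beta_j\mapsto1-\beta_j .$$

They preserve the joint law of $\omega$ and the training digits. They also preserve $I$ and $\mathcal E$.

Since $\psi\tau$ is the identity on $S_z$ and $\psi a=a$, neither $X$ nor any $X_i$ with $i\in I$ moves. On $\mathcal E$, both $\theta$ and $\xi_j(W_j^i)$ flip for every $i\in I$, so $Y_i$ is unchanged. The test label $Y$ does flip, because $\xi_j(a)$ remains 0.

The prediction on $\mathcal E$ is therefore unchanged while the correct answer is reversed. Averaged over $\omega$, the error at sample size $n_j$ is at least $P(\mathcal E)/2\ge1/2-2\epsilon_j$. The reverse Fatou lemma gives

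$$E\Big[\limsup_jE[L_{n_j}\mid\omega]\Big]\ge1/2,$$

so some $\omega$ has the required property.

*Part (d).* Use one centroid $z$, a set $A$ of $M+1$ perturbations, and no decoys, with each $\phi_j$ the identity. Map $z$ to 0 and $A$ to distinct basis vectors multiplied by a number in $(c2^{-1/p},1)$. Distinct perturbations are the far pairs. Choose the levels and scales as above, with $N=1$. On $\mathcal E$, the ball contains only samples with $W_j^i=z$. Flipping $\theta$ and $\beta_j$ preserves their labels and reverses $Y$, and the conclusion follows as before. ∎

## 5. Consistency

All three upper bounds rest on the following form of Stone's argument [Stone, 1977]. We keep the notation of Section 3, but allow other choices of $b$, $m$ and the voter sets.

**Lemma 2:** Let $s$ be regular and $b,m\to\infty$. Suppose each $i\in J$ has a set $V_i\subset J$ that is empty or consists of $m$ indices preceding $i$ at $\mu(i)$. Suppose these sets are conditionally independent of the labels given the unlabeled samples, and that the law of $(X_i,V_i)_{i\in J}$ is invariant under relabeling $J$. Assume that

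1. $P(V_0=\emptyset)\to0$;
2. for some constant $\Lambda$, each index belongs to at most $\Lambda m$ of the sets $V_i$.

Then the plurality vote of $V_0$ satisfies $E[L_n]\to L^*$.

**Proof:** For measurable $f\ge0$, invariance and the second assumption give

$$E\Big[\frac1m\sum_{j\in V_0}f(X_j)\Big]=\frac1{m|J|}E\Big[\sum_{i\in J}\sum_{j\in V_i}f(X_j)\Big]\le\Lambda E[f(X)]. \tag{6}$$

By separability, $X$ almost surely lies in the support of its law, so $\min_{1\le h\le b}\rho(X,X_h)\to0$ in probability. Regularity gives $s(X,X_{\mu(0)})\to s_{max}$ in probability. Every voter is at least as similar to this prototype as $X$ is. Using regularity again, and the triangle inequality for $\rho$, we get $\max_{j\in V_0}\rho(X_j,X)\to0$ in probability.

Let $\eta_g(x)=P(Y=g\mid X=x)$, and let $\hat\eta_g$ be the number of voters of class $g$ divided by $m$. For any bounded Lipschitz $f$, the conditional independence of the labels and (6) give

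$$E|\hat\eta_g-\eta_g(X)|\le P(V_0=\emptyset)+\frac1{2\sqrt m}+(1+\Lambda)E|f(X)-\eta_g(X)|+o(1).$$

Such functions are dense in $L^1$, so the left side tends to zero. The excess error of the vote is at most $\sum_gE|\hat\eta_g-\eta_g(X)|$. ∎

### 5.1. Three Hops

**Theorem 2:** If $s$ is regular and $k\to\infty$, the predecessor classifier is universally consistent. In particular, every separable metric space admits a universally consistent 3-ball classifier.

**Proof:** An index can vote only for the next $m$ members of its cell, so $\Lambda=1$. Each cell has at most $m$ members without voters. By exchangeability and (1), $P(V_0=\emptyset)\le bm/|J|\to0$. Lemma 2 applies. The other default occurs with probability at most $e^{-\sqrt k}$, by (2). ∎

### 5.2. Large Neighborhoods in $\ell_p$

The growth condition in Theorem 1(c) cannot be dropped. When $k$ is large, few prototypes are needed, and each cell can be split finely by direction from its prototype. We will show that voters from the same piece can then be checked using only nearby prototypes. The splitting uses the Gaussian rounding of [Karger et al., 1998]. Recentering before hashing is familiar from nearest neighbor search [Andoni & Razenshteyn, 2015].

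**Theorem 3:** Let $1\le p\le2$ and $c>2^{1/p}$. There is an $\alpha<1$ such that, if $k_n\ge n^\alpha$ for all large $n$, then $\ell_p$ admits a universally consistent $c$-ball classifier. It needs no feature vectors, only pairwise distances.

**Proof:** Decreasing $c$ if necessary, write $c^p=2+2\kappa$ with $0<\kappa<1$. Set

$$\delta=\kappa/200,\quad\alpha=1-\delta/4,\quad b=\lceil n^{\delta/2}\rceil,\quad m=\lceil\ln n\rceil,\quad Q=\lceil n^{1-\delta}\rceil .$$

For $1\le p\le2$, any finitely many points $X_i\in\ell_p$ admit Euclidean vectors $x_i$ with $|x_i-x_j|^2=\|X_i-X_j\|_p^p$ [Schoenberg, 1938]. When $x_i\ne x_h$, let $u_{ih}$ be the unit vector from $x_h$ toward $x_i$. Draw independent standard Gaussian vectors $\gamma_1,\dots,\gamma_Q$. The *color* of $i$ at prototype $h$ is the index $l$ maximizing $\langle\gamma_l,u_{ih}\rangle$. It is 0 if $x_i=x_h$.

Let $V_i$ be the last $m$ predecessors of $i$ in its cell that share its color at $\mu(i)$, or empty if there are too few. Lemma 2 applies with $\Lambda=1$, because $P(V_0=\emptyset)\le mb(Q+1)/|J|\to0$.

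The classifier runs this procedure on the $c$-ball alone, returning a default label if the ball has no prototype. It can simulate the Gaussian inner products, since their covariances depend only on distances within the ball. Couple it to the full procedure by using the same randomness. It suffices to show that the two select the same voters with probability tending to one.

Put $h=\mu(0)$ and $r=|x_0-x_h|$. By (2) we may assume $\|X-X_h\|_p\le R$. Every sample with $|x_j-x_0|^2\le(2+2\kappa)r^2$ is then visible. If $r=0$, all predecessors coincide with $X$ and the procedures agree, so assume $r>0$. The classifier can go wrong only by missing a true voter or by admitting a false one.

Put $\lambda=\sqrt{2\ln Q}$. The usual Gaussian tail bounds show that, for large $n$, the maximum $\Gamma$ of $Q$ independent standard normal variables satisfies

$$P(\Gamma<(1-\delta)\lambda)\le e^{-Q^\delta},\qquad P(\Gamma>(1+\delta)\lambda)\le Q^{-2\delta}. \tag{7}$$

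*Missing voters.* An invisible predecessor $j$ has $|x_j-x_h|\le r$ and $|x_j-x_0|^2>(2+2\kappa)r^2$. Hence $\langle u_{jh},u_{0h}\rangle<-\kappa$. Suppose $j$ and $0$ share the color $l$ and both maxima are at least $(1-\delta)\lambda$. Then

$$\langle\gamma_l,u_{jh}+u_{0h}\rangle\ge2(1-\delta)\lambda .$$

For fixed $l$, the left side is centered Gaussian with variance at most $2(1-\kappa)$. A union bound over $j$ and $l$ shows that an invisible predecessor shares the test sample's color with probability at most

$$(n+1)e^{-Q^\delta}+n^2Q^{-2(1-\delta)^2/(1-\kappa)}.$$

This tends to zero because $(1-\delta)^3>1-\kappa$.

*False voters.* For $i\in J$ and a prototype $v$ with $x_i\ne x_v$, let $l$ be the color of $i$ at $v$. Call $(i,v)$ *atypical* if some prototype $w$ with $x_w\ne x_v$ satisfies

$$|\langle\gamma_l,u_{wv}\rangle-\lambda\langle u_{iv},u_{wv}\rangle|>\lambda/9 .$$

The choice of $l$ depends only on components along $u_{iv}$, so the orthogonal component of $\gamma_l$ is still standard Gaussian. Since $\delta+1/10<1/9$, (7) bounds the probability that a given pair is atypical by

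$$\varepsilon_n=e^{-Q^\delta}+Q^{-2\delta}+2bQ^{-1/100}.$$

Our choice of $\delta$ gives $(m+1)b\varepsilon_n\to0$.

Suppose the classifier wrongly assigns to $h$ a predecessor $j$ of the test sample's color. Then $w=\mu(j)$ is invisible, so

$$|x_j-x_w|\le|x_j-x_h|\le r,\qquad|x_0-x_w|^2>2r^2 .$$

With $\Delta=|x_w-x_h|\in(0,2r]$, the law of cosines gives

$$\langle u_{jh},u_{wh}\rangle\ge\frac\Delta{2r},\qquad\langle u_{0h},u_{wh}\rangle<\frac{\Delta^2-r^2}{2r\Delta}\le\frac\Delta{2r}-\frac14 .$$

Since $2/9<1/4$, either $(j,h)$ or $(0,h)$ is atypical.

Say that an atypical pair $(i,v)$ *spoils* the index $i$, and also the next $m$ members of the cell of $v$ that follow $i$ and share its color at $v$. If no true predecessor of the test sample's color is missed, a false one can affect the voter set only when $0$ is spoiled. The expected number of spoiled indices is at most $(m+1)|J|b\varepsilon_n$. By exchangeability, $0$ is spoiled with probability at most $(m+1)b\varepsilon_n\to0$. ∎

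### 5.3. Small Neighborhoods in Hilbert Space

In Hilbert space an incomplete check of the voters is enough, whatever the growth of $k$. It lets a sample vote in several cells, but only in a bounded number of them.

**Theorem 4:** If $k\to\infty$ and $c>\sqrt{2+\sqrt2}$, then $\ell_2$ admits a universally consistent $c$-ball classifier. It needs no feature vectors, only pairwise distances.

**Proof:** Choose $a\in(\sqrt2,2)$ with $2c^2-1>(1+a)^2$. This implies $a<c$. Take $b,m$ from (1), and put $r_i=\|X_i-X_{\mu(i)}\|$. Say that $i$ *accepts* $j$ if

- $j$ precedes $i$ at $\mu(i)$,
- $\|X_j-X_i\|\le ar_i$, and
- $j$ prefers $\mu(i)$ to every other prototype within $cr_i$ of $X_i$.

Let $V_i$ be the last $m$ indices that $i$ accepts, or empty if there are too few. The $c$-ball determines $V_0$ whenever $r_0\le R$, an event whose probability tends to one by (2). Otherwise return a default label. We verify the two assumptions of Lemma 2.

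*Within one cell.* Let $F$ be a subset of the cell of $h$ in which each index accepts fewer than $m$ members of $F$. Processing $F$ in order, split it greedily into $m$ groups with no acceptance inside a group. If $j$ precedes $i$ in a group, then $r_j\le r_i$ and $\|X_i-X_j\|>ar_i$. The unit vectors from $X_h$ toward these two samples therefore have inner product less than $-(a^2-2)/2$. The sum of a group's unit vectors has nonnegative squared norm, so the group has at most $\Lambda_1=1+2/(a^2-2)$ members. Thus $|F|\le\Lambda_1m$.

This applies to the members of a cell that have no voters, giving $P(V_0=\emptyset)\le\Lambda_1mb/|J|\to0$. It also applies to $F=\{i:\mu(i)=h,\ j\in V_i\}$ for any fixed $j$. Indeed, all members of this set follow $j$, so those accepted by $i\in F$ lie in $V_i\setminus\{j\}$.

*Across cells.* It remains to bound, by a constant, the number of cells containing an index that accepts a given $j$. Translate $X_j$ to the origin. List the prototypes of these cells as $z_1,z_2,\dots$ in $j$'s order of preference. Choose an accepting sample $x_l$ from each cell, and put $d_l=\|x_l-z_l\|$. Then

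$$\|z_l\|\le d_l,\qquad\|x_l\|\le ad_l,\qquad\|x_l-z_i\|>cd_l\quad(i<l). \tag{8}$$

For $l\ge2$ we have $\|z_1\|\le d_l$ and $(c-a)d_l<\|z_1\|$. After rescaling and dropping the first pair, we may assume $1\le d_l\le1/(c-a)$.

Suppose there were arbitrarily long such lists. A diagonal argument on their Gram matrices would give an infinite sequence in Hilbert space satisfying these bounds and (8), with weak inequalities. Pass to a subsequence along which $x_l$ and $z_l$ converge weakly to $\bar x$ and $\bar z$, and along which $\|x_l\|\to\xi$, $\|z_l\|\to\zeta$ and $d_l\to d\ge1$. Letting $l\to\infty$ and then $i\to\infty$ in (8) gives

$$c^2d^2\le\xi^2+\zeta^2-2\langle\bar x,\bar z\rangle .$$

We also have $\|z_l-2\bar z\|\to\zeta$ and $2\langle x_l,z_l\rangle\to\xi^2+\zeta^2-d^2$. Consequently

$$(2c^2-1)d^2\le\lim_l\|x_l+(z_l-2\bar z)\|^2\le(\xi+\zeta)^2\le(1+a)^2d^2,$$

which contradicts the choice of $a$.

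The number of cells is thus at most a constant $\Lambda_2$ depending only on $a$ and $c$. Lemma 2 applies with $\Lambda=\Lambda_1\Lambda_2$. ∎

## 6. Discussion

For prescribed $k\to\infty$ with $k/n\to0$, the number of hops needed for universal consistency in a separable Banach space is one in finite dimensions and exactly three otherwise. No change to the centroids or the class-conditional model of local SDA can therefore make it universally consistent in infinite dimensions. The missing information is unlabeled: the predecessor classifier reads labels only within two hops, and uses the third to decide which of them to trust.

The lower bounds have two restrictions. The hard distribution depends on the classifier, and failure is proved along a subsequence of sample sizes. Also, the bounds cover any neighborhood size up to $k_n$ chosen from the visible samples, but not one chosen by cross-validation on the whole training set.

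Two parts of the picture remain open. We have not determined the critical factor in Hilbert space for $k=n^{o(1)}$. Nor do we know how the factor in $\ell_1$ falls from 3 to 2 as the exponent in $k=n^\alpha$ runs from 0 to 1.
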